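\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Reals}{\mathbb R}
\newcommand{\Dist}{\mathcal D}
\newcommand{\Alg}{\mathcal A_n}
\newcommand{\HS}{\mathcal H}
\newcommand{\sZ}{\tilde Z}
\newcommand{\Ent}{\mathrm H}
\newcommand{\Risk}{R_{\Dist}(\Alg)}
\newcommand{\loer}{\hat R_{\mathrm{loo}}}
\newcommand{\lecmi}{\mathrm{LOO}^{e}\mathrm{CMI}_{\Dist}(\Alg)}
\newcommand{\EGE}{\mathrm{EGE}_{\Dist}(\Alg)}

\begin{document}

\title[Leave-One-Out CMI and Risk]{A Short Proof that Leave-One-Out Conditional Mutual Information Characterizes Risk}
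\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haghifam, Moran, Roy, and Dziugaite (2022) bounded the risk of an interpolating learning algorithm from above and below by its leave-one-out evaluated conditional mutual information (CMI), and deduced that this quantity recovers the optimal rate for VC classes. We derive both bounds at once, in a few lines, by applying Bayes' rule to the held-out index. The argument also gives more. Under 0--1 loss, an interpolating algorithm with risk $R$ on $n$ examples has leave-one-out CMI between $R\log(n+1)$ and $R\log(n+1)+R$. This removes the binary entropy term from the original bound, as its authors asked. To make the application to VC classes self-contained, we orient the one-inclusion graph by a single determinant, without an edge-density bound or a matching theorem.
\end{abstract}

\maketitle

\section{Introduction}

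This paper concerns supervised learning from $n\ge1$ examples. Fix a distribution $\Dist$ on a space $\mathcal Z=\mathcal X\times\mathcal Y$ of labeled inputs, and a loss $\ell:\mathcal Y^{\mathcal X}\times\mathcal Z\to\Reals_+$. A possibly randomized algorithm $\Alg$ receives $S_n\sim\Dist^n$ and returns a classifier $\Alg(S_n)$. Its \emph{risk} $\Risk$ is the expected loss of that classifier on a fresh example. Subtracting the expected average loss on $S_n$ gives the \emph{expected generalization error} $\EGE$. We call $\Alg$ \emph{interpolating} if, almost surely, its loss on every training example is zero.

Russo and Zou \cite{RZ} and Xu and Raginsky \cite{XR} bounded generalization error by the information that the classifier carries about the sample. That information can be infinite in very simple problems. Steinke and Zakynthinou \cite{SZ} therefore drew the sample from a supersample of $2n$ points and measured only the information about which points were drawn. They asked whether such a measure can recover the optimal rate for VC classes \cite{SZopen}. Haghifam, Moran, Roy, and Dziugaite \cite{HMRD} showed that a version with $n+1$ points does.

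\subsection{Our Results}
We give a simpler proof of the main results of \cite{HMRD}, which concern the following quantity. Throughout, $m=n+1$.

\begin{definition}[\cite{HMRD}]
Draw $\sZ\sim\Dist^m$ and a uniform index $U\in[m]$, independently of each other and of the algorithm's randomness. Train on $S_n=\sZ_{-U}$, the supersample without its $U$th entry, and record the losses $L_i=\ell(\Alg(S_n),\sZ_i)$ for $i\in[m]$. The \emph{leave-one-out evaluated CMI} is
\[
\lecmi=I(L;U\mid\sZ).
\]
\end{definition}

The central result of \cite{HMRD} (Theorems 2.1 and 3.3 there) is that interpolating algorithms satisfy
\begin{equation}\label{eq:original}
\Risk\log m\;\le\;\lecmi\;\le\;\Risk\log m+\Ent_b(\Risk),
\end{equation}
where $\Ent_b$ is the binary entropy. The left inequality holds for losses in $[0,1]$, and the right for losses in $\{0,1\}$. The main application (Theorem 4.1 there) is that, for a class of VC dimension $d\le n$ and realizable $\Dist$, the one-inclusion graph algorithm achieves
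\begin{equation}\label{eq:originalvc}
\lecmi\le\frac dm\,(2\log m+1).
\end{equation}

In Section~\ref{sec:gen}, we prove a single two-sided estimate. A nonzero loss vector reveals $U$, while a zero loss vector raises the probability of each index by a factor of at most $1/\PP(L=0)$. Nothing else is used.

In Section~\ref{sec:loo}, we average this estimate. The result is \eqref{eq:original} with $\Ent_b(\Risk)$ replaced by a smaller term, which is at most $\Risk$. Both resulting bounds are attained for every $n$. This answers the second open problem of \cite{HMRD}.

In Section~\ref{sec:vc}, we prove \eqref{eq:originalvc} without the factor $2$, and we include a proof of the orientation theorem that \cite{HMRD} quotes. Section~\ref{sec:uncond} treats the remaining generalization bounds of that paper.

\subsection{Related Work}
In \cite{HMRD}, the two sides of \eqref{eq:original} have separate proofs. The left side uses the Donsker--Varadhan formula with a two-parameter test function, a convex maximization, and a limit. For 0--1 loss, a second proof computes $\Ent(L)$ and $\Ent(L\mid U)$. The right side computes the conditional law of $L$ and applies the log-sum inequality. Further estimates on $\Ent_b$ then lead to \eqref{eq:originalvc}. We know of no later simplification.

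Our starting point, identity \eqref{eq:identity} below, already appears in averaged form for 0--1 loss in \cite[Remark 2.4]{HMRD}. It is set aside there because $U$ need not be uniform given $\sZ$ and $L=0$. What we add is that uniformity is unnecessary, since the two crudest bounds on the entropy of this posterior nearly coincide. The closest later argument is that of Wang and Mao \cite{WM}, who express the risk of an interpolating algorithm as the rate of an erasure channel. Their identity is for a supersample of size $2n$ and does not condition on it. Rammal et al.\ \cite{Ram} introduced leave-one-out CMI concurrently with \cite{HMRD}, and Lu et al.\ \cite{Lu} allow several held-out points. Hanneke and Wang \cite{HW} recently obtained the optimal VC rate from evaluated CMI on $2n$ points, using a different learner.

The orientation theorem is due to Haussler, Littlestone, and Warmuth \cite{HLW}. The proofs known to us first bound the edge density of every subgraph, by induction \cite{HLW}, shifting \cite{Hau}, or a monomial basis \cite{Pab,HMMS}. They then convert density into an orientation, usually by max-flow or Hall's theorem. Our proof goes directly to the orientation, and it borrows three ideas. Finding a shattered set from a minimal nonvanishing sum follows Frankl and Pach \cite{FP}. Attaching vectors in general position to the directions of a cube is a device from weak saturation \cite{MNS}. Reading distinct representatives off a determinant is classical \cite{Edm}.

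\subsection{Notation}
Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\Ent$ denotes entropy. A superscript $\sZ$ means that a quantity is computed under the conditional law given $\sZ$. Thus $\lecmi=\EE[I^{\sZ}(L;U)]$. As in \cite{HMRD}, the algorithms and events considered are taken to be measurable. The held-out example is independent of the classifier, so $\EE[L_U]=\Risk$. For $r\in[0,1]$, put
\[
\varphi(r)=(1-r)\log\frac1{1-r},\qquad\varphi(1)=0 .
\]
This concave function is one of the two terms of $\Ent_b(r)$, so $\varphi(r)\le\Ent_b(r)$. Also $\varphi(r)\le r$, because $\log t\le t-1$.

\section{Generalization Bounds from Bayes' Rule}\label{sec:gen}

We begin with the estimate from which both sides of \eqref{eq:original} follow.

\begin{theorem}\label{thm:main}
Let $\Alg$ be interpolating, and let $r=\PP^{\sZ}(L\neq0)$. Almost surely,
\[
r\log m\;\le\;I^{\sZ}(L;U)\;\le\;r\log m+\varphi(r).
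\]
\end{theorem}

\begin{proof}
Condition on $\sZ$ and drop the superscripts. The index $U$ is still uniform. By interpolation, $L_i=0$ for all $i\ne U$, so a nonzero $L$ determines $U$. If $r=1$, then $I(L;U)=\log m$ and we are done. Otherwise,
\begin{equation}\label{eq:identity}
I(L;U)=\Ent(U)-\Ent(U\mid L)=\log m-(1-r)\,\Ent(U\mid L=0).
\end{equation}
Given $L=0$, the index takes at most $m$ values, each with probability
\[
\PP(U=u\mid L=0)\le\frac{\PP(U=u)}{\PP(L=0)}=\frac1{m(1-r)} .
\]
Hence $\log\bigl(m(1-r)\bigr)\le\Ent(U\mid L=0)\le\log m$. Substituting these two bounds into \eqref{eq:identity} proves the theorem.
\end{proof}

\begin{corollary}[{\cite[Theorem 2.1]{HMRD}}]\label{cor:risk}
If $\Alg$ is interpolating and the loss lies in $[0,1]$, then $\Risk\log m\le\lecmi$.
\end{corollary}

\begin{proof}
We have $\Risk=\EE[L_U]\le\PP(L\ne0)=\EE[r]$. Now take expectations in the lower bound of Theorem~\ref{thm:main}.
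\end{proof}

\section{A Sharp Connection with Leave-One-Out Error}\label{sec:loo}

The \emph{leave-one-out error} on the supersample is
\[
\loer=\frac1m\sum_{u=1}^m\EE^{\sZ}\bigl[\ell(\Alg(\sZ_{-u}),\sZ_u)\bigr]=\EE^{\sZ}[L_U],
\]
and its mean is $\Risk$. For an interpolating algorithm with losses in $\{0,1\}$, the variable $L_U$ is the indicator of $\{L\ne0\}$. In that case, the quantity $r$ in Theorem~\ref{thm:main} is exactly $\loer$.

\begin{theorem}\label{thm:univ}
If $\Alg$ is interpolating and the loss lies in $\{0,1\}$, then, with $R=\Risk$,
\[
R\log m\;\le\;\lecmi\;\le\;R\log m+\varphi(R)\;\le\;R\,(\log m+1).
\]
\end{theorem}

\begin{proof}
Take expectations in Theorem~\ref{thm:main}. Here $\EE[r]=R$, and concavity gives $\EE[\varphi(r)]\le\varphi(R)\le R$.
\end{proof}

Since $\varphi\le\Ent_b$, this completes the proof of \eqref{eq:original}.

\begin{remark}
If $\loer\le\theta/m$, then Theorem~\ref{thm:main} gives
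\[
I^{\sZ}(L;U)\le\frac\theta m\log m+\min\Bigl\{1,\frac\theta m\Bigr\}.
\]
This implies both cases of \cite[Corollary 3.2]{HMRD}.
\end{remark}

\subsection{Universality at Every Rate}
By Theorem~\ref{thm:univ}, $\lecmi/\log m$ is within a factor $1+1/\log m$ of the risk, however the risk depends on $n$. In contrast, \eqref{eq:original} gives a constant factor only when the risk decays at most polynomially.

\begin{remark}[Both bounds are attained]
Let the input be uniform on $[0,1]$, let every label be $1$, and use 0--1 loss. Both algorithms below predict $1$ on their training inputs, so they interpolate.

The first tosses one coin, and with probability $R<1$ predicts $0$ at all other inputs. Otherwise it predicts $1$ everywhere. Given $\sZ$ and $L=0$, the index is uniform on $[m]$. By \eqref{eq:identity}, $\lecmi=R\log m$.

The second fixes $k\in\{0,\dots,n\}$ and predicts $0$ at an unseen $x$ exactly when fewer than $k$ training inputs exceed $x$. It errs exactly when the held-out input is among the $k$ largest, so $r=R=k/m$. Given $\sZ$ and $L=0$, the index is uniform on $m-k$ values. By \eqref{eq:identity}, $\lecmi=R\log m+\varphi(R)$.
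\end{remark}

\section{A Self-Contained Bound for Learning VC Classes}\label{sec:vc}

We now take $\mathcal Y=\{0,1\}$ with 0--1 loss. A class of binary functions \emph{shatters} a finite set $J$ if its restrictions to $J$ make up all of $\{0,1\}^J$. Its \emph{VC dimension} is the largest size of a shattered set. The distribution $\Dist$ is \emph{realizable} by $\HS\subseteq\{0,1\}^{\mathcal X}$ if $\HS$ contains classifiers of arbitrarily small risk.

Let $T$ be finite and $V\subseteq\{0,1\}^T$. The \emph{one-inclusion graph} of $V$ joins two elements of $V$ when they differ at exactly one $x\in T$, called the \emph{direction} of the edge. An \emph{orientation} makes one endpoint of each edge its \emph{tail} and the other its \emph{head}.

\begin{lemma}[\cite{HLW}]\label{lem:orient}
If $V$ has VC dimension at most $d$, its one-inclusion graph has an orientation in which every vertex is the tail of at most $d$ edges.
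\end{lemma}

\begin{proof}
Choose vectors $a_x\in\Reals^d$, $x\in T$, such that any $d$ or fewer are linearly independent. For example, take $a_x=(1,t_x,\dots,t_x^{d-1})$ with distinct reals $t_x$. For each edge $e$, let $g_e:\{0,1\}^T\to\Reals$ equal $1$ at one endpoint, $-1$ at the other, and $0$ elsewhere. Define a matrix with a row for each edge and a column for each $(v,k)\in V\times[d]$ by
\[
M_{e,(v,k)}=g_e(v)\,a_x(k),\qquad\text{where $x$ is the direction of $e$.}
\]
It suffices to show that the rows are linearly independent. Some square submatrix using all the rows then has nonzero determinant. A nonzero term of that determinant gives each edge $e$ its own column $(v,k)$, necessarily with $v\in e$. Make $v$ the tail of $e$. Each vertex has only $d$ columns, so this orientation works.

Suppose that a nontrivial combination of the rows, with coefficients $c_e$, vanishes. Let $f_x$ be the sum of $c_eg_e$ over the edges of direction $x$. These edges are disjoint, so some $f_x$ is nonzero. Writing $f_x(C)=\sum_{v\in C}f_x(v)$, we have
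\begin{equation}\label{eq:relation}
\sum_{x\in T}f_x(C)\,a_x=0\qquad\text{for every }C\subseteq\{0,1\}^T.
\end{equation}
A \emph{subcube} is obtained by prescribing the values on a set $J\subseteq T$. Single points are subcubes, so we may choose a subcube $C$ and $y\in T$ with $f_y(C)\neq0$. Choose them with $|J|$ as small as possible.

\emph{The set $J$ has more than $d$ elements.} If $x\notin J$, each edge of direction $x$ has both endpoints in $C$ or neither, so $f_x(C)=0$. Thus \eqref{eq:relation} is a nontrivial relation among the vectors $a_x$ with $x\in J$.

\emph{The set $J$ is shattered.} Flip one prescribed value to get a subcube $C'$. The subcube $C\cup C'$ has fewer prescribed values, so minimality gives $f_y(C')=-f_y(C)\ne0$. Repeating this, $f_y$ has nonzero sum on all $2^{|J|}$ subcubes that prescribe $J$. Since $f_y$ vanishes outside $V$, each of them meets $V$.

These two facts contradict the bound on the VC dimension.
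\end{proof}

Next we recall the algorithm of \cite{HLW}. Let $\HS$ have VC dimension $d$. For each finite $T\subseteq\mathcal X$, fix an orientation as in Lemma~\ref{lem:orient} for the class $\HS|_T$ of restrictions to $T$. Given a sample consistent with $\HS$ and a test input $x$, let $T$ be the set consisting of the training inputs and $x$. If only one vertex of $\HS|_T$ agrees with the sample, predict its value at $x$. Otherwise, $x$ is not a training input, and exactly two vertices agree with the sample. They form an edge of direction $x$, and we predict the value at $x$ of its head. In the terminology of \cite{HMRD}, this is a probability assignment with values in $\{0,1\}$. It depends on neither the labels nor $\Dist$.

\begin{theorem}\label{thm:vc}
For every $n\ge1$ and every $\Dist$ realizable by $\HS$, this one-inclusion graph algorithm is interpolating and satisfies
\[
\lecmi\le\frac dm\,(\log m+1).
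\]
\end{theorem}

\begin{proof}
A classifier of risk $\varepsilon$ mislabels some point of $\sZ$ with probability at most $m\varepsilon$. Hence, almost surely, the labels of $\sZ$ are given by a vertex $v^\star\in\HS|_T$, where $T$ is the set of inputs in $\sZ$. The algorithm always predicts with a vertex that agrees with its sample, so it interpolates.

Whichever index $u$ is held out, the prediction at the $u$th input uses the same oriented graph on $\HS|_T$. It is wrong only if that input occurs once in $\sZ$ and is the direction of an edge with tail $v^\star$. At most $d$ indices have this property. Therefore $\loer\le d/m$, and Theorem~\ref{thm:univ} gives the claim.
\end{proof}

This proves \eqref{eq:originalvc}. Through Corollary~\ref{cor:risk}, leave-one-out CMI certifies a risk of at most $\frac dm(1+1/\log m)$, compared with $\frac{2d}m(1+o(1))$ in \cite{HMRD}. It thus recovers the classical bound $d/m$ of \cite{HLW} with its leading constant. See \cite{LLS} for the near-optimality of that bound.

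\section{The Unconditional Measure of Information}\label{sec:uncond}

For completeness, we also derive Theorems 2.5 and 5.1 of \cite{HMRD}. Nothing above depends on them.

\begin{theorem}[\cite{HMRD}]
If $\Alg$ is interpolating and the loss lies in $\{0,1\}$, then $I(L;U)=\Risk\log m$. For any algorithm and any loss in $[0,1]$,
\[
\EGE\le\sqrt{2I(L;U)}\le\sqrt{2\,\lecmi}.
\]
\end{theorem}

\begin{proof}
For the first claim, identity \eqref{eq:identity} holds equally without conditioning on $\sZ$, with $r=\Risk$. Now $\PP(L=0\mid U=u)=1-r$ for every $u$. So either $r=1$ or $U$ is uniform given $L=0$. In both cases $I(L;U)=r\log m$.

The second claim is a standard use of Pinsker's inequality, which bounds total variation distance by $\sqrt{\mathrm{KL}/2}$. The function $(l,u)\mapsto l_u-\frac1n\sum_{i\ne u}l_i$ takes values in $[-1,1]$. Its mean is $\EGE$ under the law of $(L,U)$. It sums to zero over $u$, so its mean is $0$ under the product of the marginals. Hence $\EGE$ is at most twice the total variation distance between these laws, and so at most $\sqrt{2I(L;U)}$. Finally, $I(L;U)\le I(L,\sZ;U)=I(L;U\mid\sZ)$, because $U$ is independent of $\sZ$.
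\end{proof}

\section{Conclusion}

For an interpolating algorithm, the held-out index remains uncertain only when all the losses vanish, and Bayes' rule bounds that uncertainty from both sides. Under 0--1 loss, this determines leave-one-out CMI from the risk up to a factor $1+1/\log(n+1)$. The bound for VC classes then follows by counting the edges that leave one vertex.

\textbf{Open problems.} Two questions are left untouched by our argument.
\begin{enumerate}
\item Is there a comparably sharp two-sided estimate when the training error is small but nonzero?
\item Lemma~\ref{lem:orient} inspects the whole graph. Can the matrix in its proof be used to orient a single edge without doing so?
\end{enumerate}

\end{document}
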